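# Goal-Free Exploration in RL: One Data Set for Every Learning Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) framework of Chen, Mei and Bai supplies an algorithm for each of a wide range of learning goals in Reinforcement Learning (RL). That algorithm must be told its goal before it collects data. We ask what it costs to collect the data first. We call an explorer *universal* if its data can match every $T$-episode algorithm, for every bounded goal and on every model, up to error $\varepsilon$.

For smooth parametric classes we find the exact asymptotic cost. As $T\to\infty$ and then $\varepsilon\to0$, it is $(\Lambda+o(1))T$ episodes, where $\Lambda$ is the value of a semidefinite program in the Fisher information matrices. It never exceeds the number of parameters. For tabular MDPs with positive transitions, it is the best concentrability coefficient of a behavior policy. For arbitrary tabular MDPs and every $T$, we give an efficient universal explorer with $\widetilde O(SAH^2T/\varepsilon)$ episodes, and a lower bound that matches up to $H$ and logarithmic factors. For general finite classes, a Goal-Free DEC gives upper and lower bounds. Finally, a small model-estimation DEC can coexist with a cost quadratic in $T$, and linear MDPs can require exponentially many episodes even when $T=1$.

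## 1 Introduction

Data collected by an RL agent may be used to find a good policy, to estimate the dynamics, to compute an equilibrium, or to test a hypothesis. Each goal has its own exploration algorithms. Building on the DEC of Foster et al. (2021), Chen, Mei and Bai (2022) gave one template for all of them. Given a goal $\mathsf G$, their algorithm $\mathsf G$-E2D explores by solving a minimax problem defined by $\mathsf G$.

The template is shared between goals, but the data is not: changing $\mathsf G$ changes the policies that are executed. This suggests the following question.

> *How many episodes does a single explorer need, if its data must be as useful for every goal as $T$ episodes collected by an algorithm that knew the goal?*

A natural candidate is all-policy model estimation, the strongest PAC goal of Chen et al. One estimates the model and then runs the desired algorithm inside the estimate. Errors accumulate over the $T$ simulated episodes, so the resulting bound is quadratic in $T$. It also pays for the log-size of the model class.

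We show that both losses are unavoidable in general. In smooth classes and in tabular MDPs, both disappear when the data is converted directly into the observations that the algorithm asks for. Our contributions are as follows.

- We identify competing with all goals as a simulation problem (Section 2). We bound its complexity on both sides by a Goal-Free DEC (Section 3).
- For regular parametric classes, we determine the exact exchange rate between goal-free and goal-aware episodes (Section 4). This is our main result.
- For tabular MDPs, we give finite-sample bounds that match in $S$, $A$, $T$ and $\varepsilon$ up to logarithms, with no term quadratic in $S$ (Section 5.1).
- We prove that the cost is linear in $T$ for finite classes of low-rank MDPs. The dependence on the class size cannot be dropped, even for linear MDPs (Section 5.2).

| Model class | Episodes needed to match all $T$-episode algorithms |
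|---|---|
| Regular, $k$ parameters | $(\Lambda+o(1))T$, with $\Lambda\le k$ |
| Tabular MDP | $\widetilde O(SAH^2T/\varepsilon)$ and $\widetilde\Omega(SAHT/\varepsilon)$ |
| Low-rank MDP | $O(dAH^2T\log(\lvert\mathcal M\rvert/\varepsilon)/\varepsilon^2)$ |
| Model-estimation DEC $O(1/\gamma)$ | can be $\Omega(T^2)$, with $\lvert\mathcal M\rvert=T+1$ |
| Linear MDP, unrestricted class size | can be $e^{\Omega(d)}$, for $T=1$ |

### 1.1 Related work

**Comparison of experiments.** Our criterion is a uniform bound on Le Cam's deficiency (Blackwell, 1953; Le Cam, 1964). The closest work is Viteri et al. (2026). They call a policy completely exploring if its data can eventually reproduce each finite experiment, with no common deadline for the targets. We study the smallest deadline that serves all $T$-episode targets, a question we have not found in the literature. Mu et al. (2021) compute exchange rates between two fixed i.i.d. experiments with two hypotheses. Axelrod et al. (2020) show that generating samples can be cheaper than learning their distribution.

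**Gaussian limits and optimal design.** Fixed Gaussian linear experiments are ordered by their information matrices (Hansen and Torgersen, 1974). Gaussian limits of batched adaptive experiments are developed by Hirano and Porter (2023). Our proof combines these ideas with Gaussian data thinning (Neufeld et al., 2024) and the argument of Kiefer and Wolfowitz (1960). The new conclusion is a total variation simulation that is uniform over fully adaptive algorithms and has the optimal constant.

**Reward-free exploration and coverage.** Reward-free and reward-agnostic methods postpone the choice of reward, while the goal remains policy optimization (Jin et al., 2020; Zhang et al., 2020; Ménard et al., 2021; Li et al., 2023; Ridel and Cohen, 2026). Coverage itself is the objective in Al-Marjani et al. (2023) and Amortila et al. (2024). Our tabular explorer runs Q-learning without rewards, as Zhang et al. do, and uses bonuses of order $1/n$, as Ménard et al. do.

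**Replay.** Our tabular decoder is the queue-based evaluator of Mandel et al. (2016). We determine how to fill its queues so that any given algorithm is unlikely to exhaust them.

## 2 Preliminaries

**Models and algorithms.** We use Decision Making with Structured Observations, with a finite policy set $\Pi$ and a finite observation set $\mathcal O$. Rewards and preference labels, if present, are part of the observation. A model is a map $M:\Pi\to\Delta(\mathcal O)$, and the true model belongs to a known class $\mathcal M$.

A $T$-round algorithm $\mathsf{Alg}$ chooses $\pi^t$ using the past and its own randomness, and observes $o^t\sim M(\pi^t)$. We write $\mathbb P^{M,\mathsf{Alg}}$ for the law of its transcript $(\pi^t,o^t)_{t\le T}$.

In an MDP with $S$ states, $A$ actions and horizon $H$, the initial state $s_1$ is fixed and the observation is $(s_1,a_1,\dots,a_H,s_{H+1})$. The set $\Pi$ consists of all deterministic history-dependent policies. For a triple $x=(h,s,a)$, let $P_x$ be the next-state distribution and $d^\pi(x)$ the probability that $\pi$ visits $x$. For $p\in\Delta(\Pi)$, let $d^p=\mathbb E_{\pi\sim p}d^\pi$.

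**Learning goals.** Following Chen et al., a goal consists of a convex strategy space $\mathbb S$ and convex functionals $\mathrm{SubOpt}_M$ on $\mathbb S$, which we take to have values in $[0,1]$. An output rule maps a transcript to a strategy. Its *risk* on $M$ is the expectation of $\mathrm{SubOpt}_M$ at the output.

**Divergences.** We write $D_{\rm TV}$ for total variation and $D_{\rm H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The affinity is $\mathrm{Aff}(P,Q)=\sum\sqrt{PQ}=1-D_{\rm H}^2(P,Q)/2$. The symbols $c$ and $C$ denote positive absolute constants, and $\varepsilon\in(0,1/4]$ throughout.

### 2.1 Universal explorers

**Definition 1.** An $n$-round algorithm $\mathsf{Exp}$ is *$(T,\varepsilon)$-universal* for $\mathcal M$ if, for every $T$-round algorithm $\mathsf{Alg}$, there is a Markov kernel $\mathsf K$ (the *decoder*) with
$$D_{\rm TV}\big(\mathsf K\mathbb P^{M,\mathsf{Exp}},\ \mathbb P^{M,\mathsf{Alg}}\big)\le\varepsilon\qquad\text{for all }M\in\mathcal M.$$
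Let $N^\star(\mathcal M,T,\varepsilon)$ be the least $n$ for which such an explorer exists.

The decoder knows $\mathsf{Alg}$ and $\mathcal M$, but it has no further access to the environment. The following form of Le Cam's randomization criterion shows that this definition captures our question exactly.

**Proposition 2.** *An explorer is $(T,\varepsilon)$-universal if and only if the following holds. For every goal and every $T$-round algorithm with an output rule, some output rule for the explorer has risk at most $\varepsilon$ larger on every $M\in\mathcal M$.*

The comparison is model by model. A universal explorer therefore inherits instance-dependent guarantees, including those of algorithms tuned to a subclass of $\mathcal M$.

## 3 Goal-free exploration via Goal-Free DEC

In this section $\mathcal M$ is finite. Define
$$\rho(M,M')=\max_\pi D_{\rm H}(M(\pi),M'(\pi)),\qquad \mathrm{err}_{p,\mu}(M)=\mathbb E_{\pi\sim p,\,\overline M\sim\mu}D_{\rm H}^2(M(\pi),\overline M(\pi)).$$

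**Definition 3 (GFDEC).** For $\gamma>0$, let
$$\mathrm{gfdec}_\gamma(\mathcal M)=\max_{\mu\in\Delta(\mathcal M)}\ \min_{p\in\Delta(\Pi)}\ \max\Big\{\rho^2(M,M'):\ M,M'\in\mathcal M,\ \ \mathrm{err}_{p,\mu}(M)\vee\mathrm{err}_{p,\mu}(M')\le\tfrac1\gamma\Big\},$$
where the maximum of an empty set is zero.

This is a constrained DEC in the style of Foster, Golowich and Han (2023). It measures how well some policy can separate two models that the explorer confuses. The extrema are attained because $\rho$ takes finitely many values.

**Algorithm and theoretical guarantee.** Start from the uniform distribution $\mu^1$ on $\mathcal M$. In round $t$, draw $\pi^t$ from the minimizer $p^t$ in Definition 3 for $\mu=\mu^t$. Then apply the Tempered Aggregation update of Chen et al.,
$$\mu^{t+1}(M)\propto\mu^t(M)\sqrt{M(o^t|\pi^t)}.$$

**Theorem 4 (Upper bound).** *If $\mathrm{gfdec}_\gamma(\mathcal M)\le\varepsilon^2/(16T)$, this explorer is $(T,\varepsilon)$-universal after any $n>4\gamma\log(2|\mathcal M|/\varepsilon)$ rounds.*

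**Lower bound.** The same coefficient limits every explorer.

**Proposition 5 (Lower bound).** *If $\mathrm{gfdec}_\gamma(\mathcal M)\ge4/T$, then $N^\star(\mathcal M,T,1/4)\ge c\gamma$.*

### 3.1 Relationship with model estimation

In our notation, the All-Policy Model-Estimation DEC of Chen et al. is
$$\mathrm{amdec}_\gamma(\mathcal M)=\sup_\mu\inf_{p,\mu_{\rm out}}\sup_{M,\pi}\Big\{\mathbb E_{\widehat M\sim\mu_{\rm out}}D_{\rm TV}(M(\pi),\widehat M(\pi))-\gamma\,\mathrm{err}_{p,\mu}(M)\Big\}.$$
Suppose it is at most $d/\gamma$ for all $\gamma$. Running their estimator to accuracy $\varepsilon/(2T)$ gives $N^\star=O(dT^2\log(|\mathcal M|/\varepsilon)/\varepsilon^2)$. Under this hypothesis alone, the exponent of $T$ cannot be improved.

**Proposition 6.** *For every $T$ there is a class of $T+1$ models with $\mathrm{amdec}_\gamma(\mathcal M)\le1/(4\gamma)$ for all $\gamma$, and $N^\star(\mathcal M,T,1/4)\ge T^2/8$.*

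## 4 The exact price for regular model classes

**Definition 7.** Let $\Theta\subset\mathbb R^k$ be compact and equal to the closure of its interior. The class $\{M_\theta\}_{\theta\in\Theta}$ is *regular* if:

1. The models extend to an open neighborhood of $\Theta$, on which each map $\theta\mapsto M_\theta(o|\pi)$ is either identically zero or positive and $C^3$.
2. The map $\theta\mapsto M_\theta$ is injective on $\Theta$.
3. $\sum_\pi I_\theta(\pi)\succ0$ on $\Theta$, where $I_\theta(\pi)$ is the Fisher information matrix of $M_\theta(\pi)$.

For a regular class, define
$$\Lambda(\theta)=\min\Big\{\sum_\pi w_\pi:\ w\ge0,\ \ \sum_\pi w_\pi I_\theta(\pi)\succeq I_\theta(\pi')\ \text{ for all }\pi'\in\Pi\Big\}.\tag{1}$$

**Theorem 8 (Exact exchange rate).** *For every regular class $\mathcal M$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\frac{N^\star(\mathcal M,T,\varepsilon)}T=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac{N^\star(\mathcal M,T,\varepsilon)}T=\max_{\theta\in\Theta}\Lambda(\theta)\le k.$$

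Thus knowing the goal is asymptotically worth at most a factor $k$, however many policies there are. The bound is attained by $k$-armed Bernoulli bandits. Driving the error to zero costs nothing at first order, whereas Theorem 4 pays $1/\varepsilon^2$ when the GFDEC is of order $1/\gamma$.

**Algorithm description.** The explorer spends a small fraction of its budget on a pilot estimate $\hat\theta$. It then executes each $\pi$ about $w_\pi T$ times, where $w$ solves (1) at $\hat\theta$.

The decoder compresses this second sample into one Gaussian vector. Whenever $\mathsf{Alg}$ needs more observations of some policy, the decoder splits off an independent Gaussian piece and expands it into a block of observations. The constraint in (1) ensures that the vector never runs out of information. This holds even for policies with $w_\pi=0$.

**Example 9 (Concentrability).** Consider tabular MDPs whose transition probabilities are all at least some $\kappa\in(0,1/S)$, parametrized by $P_x$ for the reachable triples $x$. The matrix $I_\theta(\pi)$ is block diagonal with blocks $d^\pi(x)F_x$, where $F_x\succ0$ is the Fisher information of $P_x$. Hence
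$$\Lambda(\theta)=\min_{p\in\Delta(\Pi)}\ \max_{\pi,x}\frac{d^\pi(x)}{d^p(x)}\le SAH.$$
The inequality follows by mixing, over $x$, the policies that maximize $d^\pi(x)$. Concentrability usually appears as a sufficient condition in offline RL. Here its best attainable value is exactly the number of goal-free episodes needed to replace one goal-aware episode.

**Example 10 (Unidentifiable parametrizations).** Suppose that only condition 1 holds. The Jacobian of $\theta\mapsto M_\theta$ has locally constant rank on an open dense set. By the constant rank theorem, the models near any point of this set lie in a regular class of dimension at most $k$.

For instance, consider POMDPs with positive kernels and $O$ observations. Near a generic such POMDP, the exchange rate is at most $CHS(SA+O)$, with no revealing condition. The theorem does not say how large $T$ must be.

## 5 Instantiation: finite-sample bounds for MDPs

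### 5.1 Tabular MDPs

Let $\mathcal M_{S,A,H}$ be the class of all MDPs with the given sizes. It is not regular, since states may be arbitrarily hard to reach.

**Algorithm and theoretical guarantee.** Fix $n$, and set
$$\iota=\log(6SAHn/\varepsilon),\qquad\beta=11H\iota,\qquad\alpha_j=\frac{H+1}{H+j},\qquad\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j).$$

*Phase 1.* In episode $k\le n$, let $N^k(x)$ be the number of earlier visits to $x=(h,s,a)$. Write $t=N^k(x)$, and let $k_1<\dots<k_t$ be the episodes of these visits. Put $Q^k(x)=1$ if $t=0$, and otherwise
$$Q^k(x)=\min\Big\{1,\ \frac\beta t+\sum_{i=1}^t\alpha_t^i\,U^{k_i}_{h+1}(s^{k_i}_{h+1})\Big\}.\tag{2}$$
Here $U_h^k(s)=\max_aQ^k(h,s,a)$ and $U^k_{H+1}=0$. Execute the greedy policy $\pi^k$.

*Phase 2.* Execute $\pi^1,\dots,\pi^n$ once more. For each $x$, store the next states observed in this phase in a queue.

*Decoder.* Run $\mathsf{Alg}$, answering each visit to $x$ with the next unused entry of its queue. If a queue runs out, output an arbitrary transcript.

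**Theorem 11 (Tabular upper bound).** *If $n\ge800\,SAH^2T\iota^3/\varepsilon$, this $2n$-round explorer is $(T,\varepsilon)$-universal for $\mathcal M_{S,A,H}$. In particular, for all $T\ge1$,*
$$N^\star(\mathcal M_{S,A,H},T,\varepsilon)\le C\,\frac{SAH^2T}\varepsilon\log^3\frac{SAHT}\varepsilon.$$

For fixed $H$, $T$ and $\varepsilon$, this is far below the number of unknown parameters, which is of order $S^2AH$.

**Lower bound.** The factor $1/\varepsilon$, which is absent from Theorem 8, is necessary once rare states are allowed.

**Theorem 12 (Tabular lower bound).** *If $S\ge8$, $A\ge2$ and $H\ge C\log(1/\varepsilon)\log(S/\varepsilon)$, then for all $T\ge1$,*
$$N^\star(\mathcal M_{S,A,H},T,\varepsilon)\ge c\,\frac{SAHT}{\varepsilon\log(1/\varepsilon)}.$$

### 5.2 Low-rank and linear MDPs

An MDP has rank at most $d$ if $P_{(h,s,a)}(s')=\langle\phi_h(s,a),\psi_h(s')\rangle$ for maps into $\mathbb R^d$. A class of such MDPs is *linear* if all its members share $\phi$.

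**Proposition 13.** *Every finite class $\mathcal M$ of MDPs of rank at most $d$ has $\mathrm{gfdec}_\gamma(\mathcal M)\le CdAH^2/\gamma$. Hence*
$$N^\star(\mathcal M,T,\varepsilon)\le C\,dAH^2\,T\log(2|\mathcal M|/\varepsilon)/\varepsilon^2.$$

Reward-free learning with linear rewards in linear MDPs has sample complexity independent of the class size and of $A$ (Wagenmaker et al., 2022). No such polynomial bound holds for goal-free exploration.

**Proposition 14.** *For every $d$ divisible by $4$, there is a finite class of $d$-dimensional linear MDPs with $H=1$ and $N^\star(\mathcal M,1,1/4)\ge e^{d/32}/5$.*

## 6 Conclusion

One data set can serve all learning goals at a cost proportional to the budget it replaces. We found the exact constant for regular classes, and finite-sample bounds for tabular and low-rank MDPs.

Three gaps remain. Theorem 8 has no rate of convergence. Theorems 11 and 12 differ by a factor of $H$ and logarithms. Theorem 4 and Proposition 5 differ by $\log|\mathcal M|$ and in their dependence on $\varepsilon$.

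## References

- Al-Marjani, Tirinzoni, Kaufmann (2023). Active coverage for PAC reinforcement learning. *COLT*.
- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability. *ICML*.
- Axelrod, Garg, Sharan, Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Chen, Mei, Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hansen, Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.*
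- Hirano, Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint.
- Jayram (2009). Hellinger strikes back. *RANDOM*.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Langberg, Schulman (2010). Universal ε-approximators for integrals. *SODA*.
- Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- Le Cam, Yang (2000). *Asymptotics in Statistics*, 2nd ed. Springer.
- Li, Yan, Chen, Fan (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Mandel, Liu, Brunskill, Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
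- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Mu, Pomatto, Strack, Tamuz (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*.
- Neufeld, Dharamshi, Gao, Witten (2024). Data thinning for convolution-closed distributions. *JMLR*.
- Ridel, Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Viteri, Gomezjurado Gonzalez, Barrett (2026). When do intrinsic rewards lead to exploration? arXiv:2610.02159.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*.
- Zhang, Ma, Singla (2020). Task-agnostic exploration in reinforcement learning. *NeurIPS*.

## A Technical tools

We use $D_{\rm H}^2/2\le D_{\rm TV}\le D_{\rm H}$ and data processing freely. In particular, a $(T,\varepsilon)$-universal explorer satisfies
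$$D_{\rm TV}(\mathbb P^{M,\mathsf{Alg}},\mathbb P^{M',\mathsf{Alg}})\le2\varepsilon+D_{\rm TV}(\mathbb P^{M,\mathsf{Exp}},\mathbb P^{M',\mathsf{Exp}}).\tag{3}$$
We also use four known results.

**Fact A.1** (Jayram, 2009; Foster et al., 2024; the second inequality is in Chen et al., Appendix B). Let $P,Q$ be laws of a finite sequence. Let $e_t$ be the $P$-expectation of the squared Hellinger distance between their conditional laws of the $t$-th term given the past. For an absolute constant $C_0$,
$$D_{\rm H}^2(P,Q)\le C_0\sum_te_t,\qquad e_t\le2D_{\rm H}^2(P,Q).$$

**Fact A.2** (Chen et al., Corollary C.2). With probability at least $1-\delta$, the update in Section 3 satisfies $\sum_{t\le n}\mathrm{err}_{p^t,\mu^t}(M^\star)\le2\log(|\mathcal M|/\delta)$, where $M^\star$ is the true model.

**Fact A.3** (Le Cam; see Le Cam and Yang, 2000). Let $\mathcal U\ni0$ be a finite parameter set. Suppose that the laws within each family $(P_{j,u})_{u\in\mathcal U}$, and within $(Q_u)_{u\in\mathcal U}$, are mutually absolutely continuous. Suppose also that $(dP_{j,u}/dP_{j,0})_u$ under $P_{j,0}$ converges in law to $(dQ_u/dQ_0)_u$ under $Q_0$. Then there are Markov kernels in both directions between the two families whose total variation errors tend to zero for every $u$.

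**Fact A.4** (Jin et al., 2018, Section 4). For $t\ge1$, we have $\sum_{i\le t}\alpha_t^i=1$ and $\max_i\alpha_t^i\le2H/t$. For $i\ge1$, we have $\sum_{t\ge i}\alpha_t^i=1+1/H$.

## B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 2

If the explorer is universal, apply the output rule of $\mathsf{Alg}$ to the decoded transcript. Since $\mathrm{SubOpt}_M\in[0,1]$, the risk changes by at most $\varepsilon$. By convexity, averaging over the decoder's randomness does not increase it.

Conversely, fix $\mathsf{Alg}$ and a finite subclass $\mathcal M_0$. Let $\mathcal G$ be the compact convex set of families $(g_M)_{M\in\mathcal M_0}$ of nonnegative functions on $T$-round transcripts with $\sum_M\|g_M\|_\infty\le1$. Then
$$\max_{M\in\mathcal M_0}D_{\rm TV}(\mathsf K\mathbb P^{M,\mathsf{Exp}},\mathbb P^{M,\mathsf{Alg}})=\max_{g\in\mathcal G}\sum_M\big\langle\mathsf K\mathbb P^{M,\mathsf{Exp}}-\mathbb P^{M,\mathsf{Alg}},g_M\big\rangle.$$
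Given $g$, consider the goal whose strategies are distributions $q$ on $T$-round transcripts, with $\mathrm{SubOpt}_M(q)=\langle q,g_M\rangle/\|g_M\|_\infty$. Set this to zero if $g_M=0$ or $M\notin\mathcal M_0$. Let $\mathsf{Alg}$ output the point mass at its own transcript.

The hypothesis gives an output rule for the explorer, that is, a kernel $\mathsf K$, for which the displayed sum is at most $\varepsilon$. By the minimax theorem, one kernel works for all $g$, and hence for all of $\mathcal M_0$. The set of kernels is compact, so the finite intersection property gives one kernel for all of $\mathcal M$. ∎

### B.2 Proof of Theorem 4

Let $r^2=\mathrm{gfdec}_\gamma(\mathcal M)$, and let $M^t$ minimize $\mathrm{err}_{p^t,\mu^t}$ over $\mathcal M$. By Fact A.2, with probability at least $1-\varepsilon/2$, more than half of the rounds have $\mathrm{err}_{p^t,\mu^t}(M^\star)\le1/\gamma$. In those rounds $\rho(M^t,M^\star)\le r$.

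The decoder picks a model $\widehat M$ within $\rho$-distance $r$ of more than half of the $M^t$, and runs $\mathsf{Alg}$ in $\widehat M$. On the event above such a model exists. Since two majorities intersect, $\rho(\widehat M,M^\star)\le2r$.

Summing out one round at a time gives
$$\mathrm{Aff}(\mathbb P^{\widehat M,\mathsf{Alg}},\mathbb P^{M^\star,\mathsf{Alg}})\ge(1-2r^2)^T\ge1-2Tr^2.$$
The total variation distance is therefore at most $2r\sqrt T\le\varepsilon/2$. ∎

### B.3 Proof of Proposition 5

Let $\mu$ attain the maximum in Definition 3, and put $\widetilde M(\pi)=\mathbb E_{\overline M\sim\mu}\overline M(\pi)$. Given an $n$-round explorer, let $p$ be the law of its policy in a uniformly random round under $\widetilde M$.

By hypothesis, there are $M,M'$ with $\mathrm{err}_{p,\mu}\le1/\gamma$ and a policy $\pi$ with $D_{\rm H}^2(M(\pi),M'(\pi))\ge4/T$. Fact A.1 and convexity give $D_{\rm H}^2(\mathbb P^{\widetilde M,\mathsf{Exp}},\mathbb P^{M,\mathsf{Exp}})\le C_0n/\gamma$, and likewise for $M'$.

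Executing $\pi$ for $T$ rounds separates $M$ and $M'$ by at least $1-e^{-2}$ in total variation. Hence (3) gives $1-e^{-2}\le\frac12+2\sqrt{C_0n/\gamma}$, so $n\ge\gamma/(31C_0)$. ∎

### B.4 Proof of Proposition 6

Let $\Pi=\{1,\dots,T\}$ and $M_i(\pi)=\mathrm{Bern}(\mathbf 1\{\pi=i\}/T)$ for $0\le i\le T$. Two distinct models have total variation at most $1/T$ under every policy. Their mean squared Hellinger distance under a uniform policy is at least $1/T^2$. Taking $p$ uniform and $\mu_{\rm out}=\mu$ gives
$$\mathrm{amdec}_\gamma\le(1/T-\gamma/T^2)_+\le1/(4\gamma).$$

Under $M_0$, an $n$-round explorer executes some policy $i$ at most $n/T$ times in expectation. By coupling, its laws under $M_0$ and $M_i$ differ by at most $n/T^2$. Executing $i$ for $T$ rounds separates these models by at least $1-1/e>5/8$. Now apply (3). ∎

## C Proofs for Section 4

For $G\succeq0$, let $Q^G_u$ be the Gaussian law $\mathcal N(Gu,G)$. Its density with respect to $Q^G_0$ is $\exp(u^\top z-u^\top Gu/2)$, also when $G$ is singular.

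### C.1 Two lemmas

**Lemma C.1 (Adaptive splitting).** *A procedure makes a bounded number of requests $G_1,G_2,\dots$ from a finite set of positive semidefinite matrices. Each request may depend on earlier answers, and always $\sum_iG_i\preceq J$. Given one sample $Z\sim Q_u^J$, and without knowing $u$, one can generate answers such that the $i$-th answer has conditional law $Q_u^{G_i}$ given the past.*

*Proof.* Let $G\preceq J$, and let $Y\sim Q_u^G$ and $Z'\sim Q_u^{J-G}$ be independent. Their joint likelihood ratio against $u=0$ is $\exp(u^\top(Y+Z')-u^\top Ju/2)$. So $Y+Z'\sim Q_u^J$ is sufficient, and the conditional law of $Y$ given $Y+Z'$ does not depend on $u$.

Draw the first answer $Y_1$ from this conditional law, with $G=G_1$ and sum $Z$. Then $Y_1\sim Q_u^{G_1}$. The remainder $Z-Y_1$ has law $Q_u^{J-G_1}$ and is independent of $Y_1$. Continue with the remainder. ∎

**Lemma C.2 (Local equivalence).** *Let $\theta_j\to\theta$ in $\Theta$, $T_j\to\infty$, and $m_j(\pi)/T_j\to v_\pi\ge0$. Let $P_{j,u}$ be the law of independent samples, $m_j(\pi)$ of them from $M_{\theta_j+u/\sqrt{T_j}}(\pi)$ for each $\pi$. Put $G=\sum_\pi v_\pi I_\theta(\pi)$. For every $R$, there are kernels in both directions between $(P_{j,u})$ and $(Q_u^G)$ whose total variation errors tend to zero uniformly on $\|u\|\le R$.*

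*Proof.* Near $\theta$, the log-probabilities have bounded derivatives up to order three. Taylor expansion, the law of large numbers and Lindeberg's theorem give, under $P_{j,0}$,
$$\log\frac{dP_{j,u}}{dP_{j,0}}=u^\top Z_j-\tfrac12u^\top Gu+o_P(1),\qquad Z_j\Rightarrow\mathcal N(0,G),$$
where $Z_j$ is the score divided by $\sqrt{T_j}$. Fact A.3 proves the claim on every finite set of parameters $u$.

Both families are Lipschitz in $u$ for $D_{\rm H}$, uniformly in large $j$, because each sample contributes $O(\|u-u'\|^2/T_j)$ to $D_{\rm H}^2$. Kernels for a $\zeta$-net of the ball therefore have error $O(\zeta)+o(1)$ on the whole ball. Let $\zeta\to0$ slowly. ∎

### C.2 Proof of Theorem 8

**Step 1: properties of $\Lambda$.** Let $p\in\Delta(\Pi)$ maximize $\log\det I_p$, where $I_p=\sum_\pi p_\pi I_\theta(\pi)$. First-order optimality gives $\operatorname{tr}(I_p^{-1}I_\theta(\pi))\le k$ for all $\pi$. Thus $I_\theta(\pi)\preceq kI_p$, and $\Lambda(\theta)\le k$.

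The matrices $\sum_\pi I_\theta(\pi)$ are uniformly positive definite on $\Theta$. Adding $O(\|\theta-\theta'\|)$ to each coordinate of an optimal $w$ at $\theta$ therefore makes it feasible at $\theta'$. So $\Lambda$ is continuous. Write $\Lambda^\star=\max_\Theta\Lambda$.

**Step 2: the explorer.** Fix $\varepsilon,\delta>0$, and put $b=\delta/|\Pi|$. Execute each policy $\lceil bT\rceil$ times. Let $\hat\theta\in\Theta$ minimize the Euclidean distance between $M_{\hat\theta}$ and the empirical frequencies.

The ratio $\|M_\theta-M_{\theta'}\|/\|\theta-\theta'\|$ is bounded away from zero on $\Theta$. This follows by compactness, using injectivity away from the diagonal and the injective Jacobian (condition 3) near it. By Chebyshev's inequality, there is an $R$, independent of $T$ and of the true parameter $\theta$, such that $\|\hat\theta-\theta\|\le R/\sqrt T$ with probability at least $1-\varepsilon/2$.

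Fix a solution $w(\theta_0)$ of (1) for each $\theta_0\in\Theta$. In a second phase, execute each $\pi$ exactly $\lceil(1+\delta)w_\pi(\hat\theta)T\rceil$ times. The total number of rounds is at most $(\delta+(1+\delta)\Lambda^\star)T+2|\Pi|$, and we pad the run to a fixed length.

**Step 3: the decoder.** Condition on $\hat\theta=\theta_0$. Consider the best simulation error attainable from the second phase, uniformly over parameters within $R/\sqrt T$ of $\theta_0$. We claim that it tends to zero, uniformly in $\theta_0$ and $\mathsf{Alg}$.

Otherwise the claim fails along sequences $T_j\to\infty$, $\theta_j$ and $\mathsf{Alg}_j$. Pass to a subsequence with $\theta_j\to\theta_\infty$ and $w(\theta_j)\to w$. Write $I=I_{\theta_\infty}$ and $J=(1+\delta)\sum_\pi w_\pi I(\pi)$. By continuity, $(1+\delta)I(\pi)\preceq J$ for all $\pi$. Write the true parameter as $\theta_j+u/\sqrt{T_j}$.

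We can run $\mathsf{Alg}_j$ with one buffer per policy. Whenever it needs an observation from an empty buffer, we refill that buffer with $\lceil bT_j\rceil$ independent observations. This leaves its law unchanged. The number of refills is at most
$$T_j/\lceil bT_j\rceil+|\Pi|\le(1+\delta)/b.$$

The decoder produces the refills as follows.

1. By Lemma C.2, it converts the second-phase data into a vector $Z$ whose law is within $o(1)$ of $Q_u^J$.
2. For a refill of $\pi$, it makes the request $bI(\pi)$ in Lemma C.1. Each request is $\preceq bJ/(1+\delta)$, so their sum is $\preceq J$.
3. By Lemma C.2, it converts the answer into $\lceil bT_j\rceil$ observations of $\pi$, with error $o(1)$.

There are at most $1+(1+\delta)/b$ approximate conversions. Their errors are uniform in $\|u\|\le R$ and do not depend on $\mathsf{Alg}_j$. Coupling them one at a time gives total error $o(1)$, which proves the claim.

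The explorer is thus $(T,\varepsilon)$-universal for all large $T$. Since $\delta$ is arbitrary, $\limsup_TN^\star/T\le\Lambda^\star$ for every $\varepsilon$.

**Step 4: the lower bound.** Let $\lambda>\lim_{\varepsilon\downarrow0}\liminf_TN^\star/T$. Then there are $T_j\to\infty$, $\varepsilon_j\to0$ and $(T_j,\varepsilon_j)$-universal explorers $\mathsf{Exp}_j$ with at most $\lambda T_j$ rounds.

Fix $\theta$ in the interior of $\Theta$. Let $T_jw_{j,\pi}$ be the expected number of executions of $\pi$ by $\mathsf{Exp}_j$ under $M_\theta$. Along a subsequence, $w_j\to w$ with $\sum_\pi w_\pi\le\lambda$.

Fix $v\in\mathbb R^k$ and put $M_\pm=M_{\theta\pm v/\sqrt{T_j}}$. In the following expansion the first-order terms cancel:
$$\log\frac{\sqrt{M_+(o|\pi)M_-(o|\pi)}}{M_\theta(o|\pi)}=\frac{v^\top\nabla^2\log M_\theta(o|\pi)\,v}{2T_j}+O(T_j^{-3/2}).\tag{4}$$
The Hessian has mean $-I_\theta(\pi)$ under $M_\theta(\pi)$. The explorer's policy probabilities cancel in likelihood ratios, so Jensen's inequality gives
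$$\mathrm{Aff}(\mathbb P^{M_+,\mathsf{Exp}_j},\mathbb P^{M_-,\mathsf{Exp}_j})=\mathbb E_\theta\prod_t\frac{\sqrt{M_+(o^t|\pi^t)M_-(o^t|\pi^t)}}{M_\theta(o^t|\pi^t)}\ge\exp\Big(-\tfrac12\sum_\pi w_\pi v^\top I_\theta(\pi)v+o(1)\Big).$$

Now let $\mathsf{Alg}$ execute a fixed policy $\pi'$ for $T_j$ rounds. By (4), the affinity of its laws under $M_+$ and $M_-$ tends to $\exp(-v^\top I_\theta(\pi')v/2)$.

Decoding cannot decrease affinity, and the decoding errors tend to zero. Therefore
$$\sum_\pi w_\pi v^\top I_\theta(\pi)v\ge v^\top I_\theta(\pi')v.$$
This holds for all $v$ and $\pi'$, so $w$ is feasible in (1) and $\lambda\ge\Lambda(\theta)$. By continuity, $\lambda\ge\Lambda^\star$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 11

For $k\le n+1$, put $u^k(x)=1/(1+N^k(x))$. Using the true transitions, define
$$V^k_{H+1}=0,\qquad V_h^k(s)=\max_a\min\big\{1,\ u^k(h,s,a)+P_{(h,s,a)}V^k_{h+1}\big\}.$$
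The function $V^k$ is determined before episode $k$ and is nonincreasing in $k$. Backward induction gives, for every policy $\pi$,
$$\mathbb E^\pi\min\Big\{1,\sum_hu^k(h,s_h,a_h)\Big\}\le V_1^k(s_1).\tag{5}$$

**Step 1: optimism up to a factor of two.** Let $\varphi(v)=(v+v^2)/2$. This function is increasing and $\frac32$-Lipschitz from $[0,1]$ to $[0,1]$.

Let $Y\in[0,1]$ be random and put $\xi=\varphi(\mathbb EY)-\varphi(Y)$. Then $|\xi|\le1$, $\mathbb E\xi=-\frac12\operatorname{Var}Y$ and $\mathbb E\xi^2\le\frac94\operatorname{Var}Y$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{\eta\xi}\le1\qquad\text{for }0\le\eta\le2/9.\tag{6}$$

Fix $x$ and $t\le n$. At the $i$-th visit to $x$, apply (6) conditionally with $Y=V^{k_i}_{h+1}(s^{k_i}_{h+1})$ and $\eta=t\alpha_t^i/(9H)$. This choice is allowed by Fact A.4. Set $\xi=0$ for visits that do not occur. Markov's inequality and a union bound show that, with probability at least $1-\varepsilon/6$,
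$$\sum_{i\le t}\alpha_t^i\varphi\big(V_{h+1}^{k_i}(s_{h+1}^{k_i})\big)\ge\sum_{i\le t}\alpha_t^i\varphi\big(P_xV_{h+1}^{k_i}\big)-\frac{9H\iota}t\tag{7}$$
for all $x$ and all $1\le t\le N^{n+1}(x)$.

On this event, we show by downward induction on $h$ that $U_h^k\ge\varphi(V_h^k)$ for all $k\le n$. Let $t=N^k(x)\ge1$. The induction hypothesis, (2), (7) and $V^{k_i}\ge V^k$ give
$$Q^k(x)\ge\min\Big\{1,\ \varphi(P_xV^k_{h+1})+\frac{2H\iota}t\Big\}\ge\varphi\big(\min\{1,\ u^k(x)+P_xV_{h+1}^k\}\big).$$
For $t=0$ the final bound is trivial. Maximizing over $a$ completes the induction.

**Step 2: the optimistic values are small.** Let $Y_h=\sum_{k\le n}U_h^k(s_h^k)$. Each triple is visited at most once at each value of its count. Summing (2) along the trajectories and using Fact A.4 gives
$$Y_h\le SA\big(1+\beta(1+\log n)\big)+(1+1/H)Y_{h+1}.$$
Since $1+\log n\le\iota$, we obtain $Y_1\le12e\,SAH^2\iota^2$. Also $V^{n+1}_1\le V_1^k\le2U_1^k$ for all $k\le n$. Hence
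$$V_1^{n+1}(s_1)\le66\,SAH^2\iota^2/n.\tag{8}$$

**Step 3: the queue lengths.** Let $m(x)=\sum_{k\le n}d^{\pi^k}(x)$, and let $N'(x)$ be the length of the queue of $x$. A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb Ee^X\le e^{2q}$ and $\mathbb Ee^{-X}\le e^{-q/2}$. Hence each of the following holds for all $x$ with probability at least $1-\varepsilon/6$:
$$N^{n+1}(x)\le2m(x)+\iota,\qquad N'(x)\ge L(x):=\big\lceil(m(x)/2-\iota)_+\big\rceil.$$
The function $L$ is determined by Phase 1. The first inequality implies $N^{n+1}(x)\le4L(x)+5\iota$, so
$$\frac1{1+L(x)}\le6\iota\,u^{n+1}(x).\tag{9}$$

**Step 4: coupling.** Attach to each $x$ an infinite i.i.d. sequence from $P_x$, with all sequences independent of each other and of Phase 1. Generate Phase 2 by reading these sequences in order. Generate an *ideal run* of $\mathsf{Alg}$ by reading the same sequences from the start.

Conditionally on Phase 1, the ideal run has law $\mathbb P^{M,\mathsf{Alg}}$. It equals the decoder's output unless it visits some $x$ more than $N'(x)$ times.

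Let $x_h^t$ be the triples of the ideal run. If it visits some $x$ more than $L(x)$ times, then
$$\sum_{t\le T}\min\Big\{1,\sum_h\frac1{1+L(x^t_h)}\Big\}\ge1.$$
Condition on any Phase 1 outcome satisfying (8) and (9). By (5) and Markov's inequality, this event has probability at most $6\iota TV_1^{n+1}(s_1)$.

Adding the three exceptional events, the decoder differs from the ideal run with probability at most
$$\varepsilon/2+396\,SAH^2T\iota^3/n\le\varepsilon.\qquad∎$$

### D.2 Proof of Theorem 12

**Construction.** Put $q=4\varepsilon/T$, $r=\lceil4\log(2/\varepsilon)\rceil$ and $H'=\lfloor(H-1)/r\rfloor$. We use a start state, an absorbing sink, two *bit states*, and a complete binary tree of the largest depth $\ell$ with $2^{\ell+1}-1\le S-4$. Trees with a waiting action are standard in tabular lower bounds; see Chen et al., Appendix E.4.

The first transition is a *gate*. Whatever the action, it leads to the root with probability $q$ and to the sink otherwise. Then come $r$ blocks of $H'$ steps, each as follows.

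- During the first $\ell$ steps, the actions select a leaf.
- During steps $\ell+1,\dots,H'-1$, action 1 stays at the leaf. Every other action is an *exit*. It leads to one of the two bit states, as specified by a bit attached to that (step, leaf, action) triple. The agent then remains there.
- The last step returns every state other than the sink to the root.

Any remaining steps lead to the sink. Each block has $K=2^\ell(A-1)(H'-1-\ell)$ exits, and an episode uses at most one exit per block. The assumption on $H$ gives $K\ge cSAH/r$ and $K\ge2\log_2(2/\varepsilon)$.

Draw all bits independently and uniformly. Independently, draw one uniform *target* exit in each block. Let $\mathsf{Alg}$ execute, for $T$ rounds, the policy that takes the target exits.

**What the decoder must achieve.** Call a transcript *correct* if some trajectory in it passes the gate, and the first such trajectory displays the true bits of all $r$ targets. The transcript of $\mathsf{Alg}$ is correct with probability
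$$1-(1-q)^T\ge1-e^{-4\varepsilon}\ge5\varepsilon/2.$$
For a universal explorer, the decoded transcript must therefore be correct with probability at least $3\varepsilon/2$.

**What it can achieve.** Suppose $nq\le K/(4e)$. The explorer passes the gate $Z\sim\mathrm{Bin}(n,q)$ times, and
$$\mathbb P(Z>K/2)\le(2enq/K)^{K/2}\le2^{-K/2}\le\varepsilon/2.$$
Condition on an explorer transcript with $Z\le K/2$. Each target has been visited with probability at most $1/2$, independently across blocks. The bits of unvisited exits are still independent and uniform. Even knowing the targets, the decoder gets all $r$ bits right with probability at most $(3/4)^r\le\varepsilon/2$.

The decoded transcript is thus correct with probability at most $\varepsilon$, a contradiction. Hence $n>KT/(16e\varepsilon)$. ∎

### D.3 Proof of Proposition 13

Write $d_h^{\overline M,\pi}(s)$ for the state occupancies of $\overline M$. For $q\in\Delta(\Pi)$ with full support, define
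$$\sigma_h^{\overline M}(\pi,q)=\max_s\frac{d_h^{\overline M,\pi}(s)}{d_h^{\overline M,q}(s)},$$
where the maximum is over states reachable at step $h$. These are sensitivities in the sense of Langberg and Schulman (2010).

The functions $\pi\mapsto d_h^{\overline M,\pi}(s)$ span a subspace of $L^1(q)$ of dimension at most $d$. Let $(f_i)$ be an Auerbach basis of this subspace. Then $\|f_i\|_{L^1(q)}=1$, and every member $f$ satisfies $|f|\le\|f\|_{L^1(q)}\sum_i|f_i|$. Therefore $\mathbb E_{\pi\sim q}\sigma_h^{\overline M}(\pi,q)\le d$.

Fix $\mu$, and let $F(\pi,q)=\mathbb E_{\overline M\sim\mu}\sum_h\sigma_h^{\overline M}(\pi,q)$, which is continuous in $q$. By Kakutani's theorem, there is $q=(\mathrm{Unif}(\Pi)+q')/2$ with $q'$ supported on the maximizers of $F(\cdot,q)$. Consequently
$$\max_\pi F(\pi,q)=\mathbb E_{\pi\sim q'}F(\pi,q)\le2\,\mathbb E_{\pi\sim q}F(\pi,q)\le2dH.$$

Let $p$ draw a policy from $q$ and replace its action at a uniformly random step by a uniformly random action. Then $d^{\overline M,p}(h,s,a)\ge d_h^{\overline M,q}(s)/(AH)$. Apply the first inequality of Fact A.1 under $\pi$, change measure to $p$ in each layer, and apply the second inequality. This gives
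$$D_{\rm H}^2(M(\pi),\overline M(\pi))\le2C_0AH\Big(\sum_h\sigma_h^{\overline M}(\pi,q)\Big)\,\mathbb E_{\pi'\sim p}D_{\rm H}^2(M(\pi'),\overline M(\pi')).\tag{10}$$

Now fix $\pi$ and two models $M,M'$ with $\mathrm{err}_{p,\mu}\le1/\gamma$. By three applications of Markov's inequality, there is one $\overline M$ for which the sum in (10) is at most $8dH$ and the last factor is at most $4/\gamma$ for both $M$ and $M'$. The triangle inequality gives
$$D_{\rm H}^2(M(\pi),M'(\pi))\le256\,C_0dAH^2/\gamma.$$
The bound on $N^\star$ follows from Theorem 4. ∎

### D.4 Proof of Proposition 14

**Construction.** Split $[d]$ into $d/4$ groups of four, and consider the sets that contain one element from each group. By Hoeffding's inequality, a random such set shares more than half of its elements with a fixed one with probability at most $e^{-d/32}$. Greedy selection gives a family $\mathcal A$ of at least $e^{d/32}$ such sets, any two of which share at most half of their elements. These sets are the actions.

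Let $m=20|\mathcal A|^2$, and let $\mathcal S'$ be a set of $dm$ next states. Each bijection $g:[d]\times[m]\to\mathcal S'$ defines a model. In it, action $a$ draws $z\in a$ and $j\in[m]$ uniformly and moves to $g(z,j)$. We call $z$ the *label* of this state. The class is linear, with $\phi(a)=4\cdot\mathbf 1_a/d$ and $\psi(g(z,j))=e_z/m$.

**Analysis.** Draw $g$ and a target action $a$ independently and uniformly, and let $\mathsf{Alg}$ execute $a$ once. For a $(1,1/4)$-universal explorer, the decoder must output a state with label in $a$ with probability at least $3/4$.

Suppose that the explorer uses $n\le|\mathcal A|$ rounds, with actions $a_1,\dots,a_n$. Its indices $j_1,\dots,j_n$ are distinct except with probability $n^2/m\le1/20$. Condition on this event.

Revealing $g$ one value at a time shows that each observed state is uniform among the states not yet seen, whatever its label. Given the transcript, the label of the $i$-th observed state is therefore uniform on $a_i$. If $a\ne a_i$, it lies in $a$ with probability at most $1/2$. An unobserved state has its label in $a$ with probability at most $(dm/4)/(dm-n)\le1/2$.

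The target is independent of the transcript, so it is among $a_1,\dots,a_n$ with probability at most $n/|\mathcal A|$. Therefore
$$\frac34\le\frac1{20}+\frac n{|\mathcal A|}+\frac12,$$
which gives $n\ge|\mathcal A|/5$. ∎
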